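# Matrix Completion with Nonconvex Regularization: Can Missing Entries Help to Fit Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mazumder, Saldana and Weng calibrate nonconvex spectral penalties by the amount of noise they fit in a fully observed matrix, and suggest using this calibration when entries are missing. We ask whether the fully observed matrix is the worst case. For complex Gaussian noise it is, exactly. For every matrix size, observation pattern and concave spectral penalty, the largest attainable decrease of the objective on pure noise is stochastically dominated by its fully observed counterpart. The inequality holds jointly over the regularization surface and extends to general linear designs. It gives the exact maximal null degrees of freedom of rank constrained least squares, and likelihood ratio confidence sets that are valid for every design and signal. For real matrices the inequality is false: at every aspect ratio, deleting entries can multiply the degrees of freedom of a rank one fit by a constant larger than one. This constant is asymptotically at most 7/4, and the inequality is restored for all penalties by comparing with complex noise of twice the variance. The main proof counts polynomials of low degree along low-rank directions.

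## 1 Introduction

In matrix completion one observes the entries $Y_{ij}$, $(i,j)\in\Omega$, of an $m\times n$ matrix and looks for a low-rank matrix that explains them. Mazumder, Saldana and Weng (2018) study the estimators defined by

$$
\underset{X}{\text{minimize}}\quad f(X):=\tfrac12\|\mathcal P_\Omega(X-Y)\|^2+\sum_i P(\sigma_i(X)), \tag{1}
$$

where $P$ is concave. The MC+ penalties, indexed by $(\lambda,\gamma)$, are their main example, and connect the nuclear norm to the rank. To place these penalties on a common scale, they compute the effective degrees of freedom (*df*) of the fully observed estimator on pure noise. The resulting grid is then offered for Problem (1), where most entries are missing.

This raises a question: *can an estimator fit more noise when it sees fewer entries?* We measure the fit by $2\{f(0)-\inf f\}$ when $Y$ is pure noise. This quantity bounds the progress of any algorithm for Problem (1), including NC-Impute. It vanishes exactly when zero is a global minimizer, a property closely related to the null consistency condition of Zhang and Zhang (2012). If the penalty is replaced by a rank constraint, it is the likelihood ratio statistic, and its mean is the *df*.

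Deleting entries leaves less noise to fit, but it also removes constraints from the fit, and no comparison holds for fixed data. For $Y=I_n$, a rank one matrix explains one unit of the sum of squares if all entries are observed. It explains $n$ units if only the diagonal is observed. The Sudakov–Fernique inequality does not settle the matter either, because masking reduces the quadratic term of the objective together with the random linear term.

The fully observed problem is well understood. Mandel (1971) used expected Wishart eigenvalues as degrees of freedom. Formulas for spectral estimators appear in Candès, Sing-Long and Trzasko (2013), who include the complex data of magnetic resonance imaging, and in Mazumder and Weng (2020). For a fixed incomplete pattern, Shapiro, Xie and Zhang (2019) give an asymptotic test of rank under a well-posedness condition. The closest result we know that is uniform over designs is due to Law, Ritov, Zhang and Zhu (2021). They use covering numbers to control rank $r$ least squares at the order $r(m+n)$, up to a constant and a logarithmic factor. General bounds for tubes around algebraic sets (Lotz, 2015; Basu and Lerario, 2021) also apply to rank constraints. These results do not identify a worst design or an extremal distribution. We determine both in the complex case, for the whole family (1).

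### 1.1 Contributions and Outline

- For complex Gaussian noise, the fit under any pattern and any concave spectral penalty is stochastically dominated by the fully observed fit (Proposition 3). This is the main result. There is no loss of a constant and no condition on $m$, $n$ or $\Omega$.
- We deduce the maximal null *df* of rank constrained least squares over all designs, an averaged *df* inequality for MC+, and finite sample confidence sets (Propositions 4 and 5). For rank one, random patterns of any fixed density attain the bound asymptotically (Proposition 6).
- For real matrices, we prove the inequality with the noise variance doubled (Proposition 7). We show that a constant factor loss is unavoidable (Proposition 8), although the nuclear norm suffers no loss in expectation (Proposition 9).

Section 2 reduces concave penalties to nested least squares fits. Section 3 proves the complex comparison and its consequences. Section 4 treats real matrices, and Section 5 lists open questions. Two proofs are deferred to Section 6.

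**Notation:** We take $m\ge n$. Over $\mathbb F=\mathbb R$ or $\mathbb C$, we write $\langle a,b\rangle=\operatorname{Re}\sum_i\bar a_ib_i$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A *design* is a linear map $\mathcal A:\mathbb F^{m\times n}\to\mathbb F^N$. It is a *contraction* if $\|\mathcal AX\|\le\|X\|$ for all $X$. Every $\mathcal P_\Omega$ is a contraction, and $\mathcal I$ denotes the identity design.

A standard Gaussian vector has independent centered entries with $\mathbb E|Z_i|^2=1$, circularly symmetric when $\mathbb F=\mathbb C$. The letter $G$ always denotes a standard complex Gaussian $m\times n$ matrix. We put

$$
s_j(Y)=\sigma_1^2(Y)+\dots+\sigma_j^2(Y),\qquad s(Y)=(s_1(Y),\dots,s_n(Y)).
$$

A *penalty* is a concave function $P:[0,\infty)\to[0,\infty)$ with $P(0)=0$. It is necessarily nondecreasing. This covers the nuclear norm, rank, MC+, SCAD, $\ell_\gamma$ and log penalties. For $1\le r\le n$, define the *fit*

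$$
V_{P,r}(\mathcal A,Z)=\sup_{\operatorname{rank}X\le r}\Big\{2\langle Z,\mathcal AX\rangle-\|\mathcal AX\|^2-2\sum_iP(\sigma_i(X))\Big\}. \tag{2}
$$

Problem (1) corresponds to $r=n$, and rank constrained least squares to $P=0$. The function $Z\mapsto V_{P,r}(\mathcal A,Z)$ is convex and lies between $0$ and $\|Z\|^2$.

## 2 Spectral Penalties and Nested Least Squares Fits

In the fully observed problem the fit is a function of the singular values of the data. For a general design we use the following substitute for their partial sums of squares. This section is deterministic and applies to both fields.

**Definition 1.** A *chain* is a sequence $B=(B_1,\dots,B_n)$ of matrices of rank at most one. Let $L_j=\operatorname{span}(B_1,\dots,B_j)$, and let $\Pi_j$ be the orthogonal projection onto $\mathcal AL_j$, with $\Pi_0=0$. The *profile* $w(\mathcal A,Z,B)\in\mathbb R^n$ has coordinates

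$$
w_j=\|\Pi_jZ\|^2=\sup_{X\in L_j}\{2\langle Z,\mathcal AX\rangle-\|\mathcal AX\|^2\}. \tag{3}
$$

Given a penalty $P$, the function $\varphi(t)=2P(\sqrt t)$ is concave and nondecreasing. Set $\psi(0)=0$ and

$$
\psi(\theta)=\sup_{t\ge0}\{\varphi(t)-(\theta^{-1}-1)t\}\in[0,\infty],\qquad 0<\theta\le1 .
$$

For $w\in\mathbb R^n$, define

$$
\Phi_{P,r}(w)=\sup_\theta\ \sum_{i=1}^n\big\{(\theta_i-\theta_{i+1})w_i-\psi(\theta_i)\big\},
$$

where $1\ge\theta_1\ge\dots\ge\theta_r\ge0$ and $\theta_i=0$ for $i>r$. This function is finite, nondecreasing in each coordinate, and Lipschitz. It does not depend on the design.

**Proposition 1.**

(a) For every contraction $\mathcal A$ and every $Z$, we have $V_{P,r}(\mathcal A,Z)\le\sup_B\Phi_{P,r}(w(\mathcal A,Z,B))$.

(b) For every $m\times n$ matrix $Y$, we have $\Phi_{P,r}(s(Y))\le V_{P,r}(\mathcal I,Y)$.

*Proof of Part (a).* Let $X=\sum_{i\le q}x_iB_i$ be a singular value decomposition, with $q\le r$, $x_1\ge\dots\ge x_q>0$, and orthonormal rank one matrices $B_i$. Complete the chain with zeros. Let $b_i$ be the right derivative of $\varphi$ at $x_i^2$, so that $0\le b_1\le\dots\le b_q$. Put $\theta_i=1/(1+b_i)$ for $i\le q$, and $\theta_i=0$ otherwise. By concavity,

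$$
\psi(\theta_i)=\varphi(x_i^2)-b_ix_i^2\qquad(i\le q). \tag{4}
$$

Let $y=\mathcal AX$ and $Q_i=\Pi_i-\Pi_{i-1}$. The $Q_i$ are mutually orthogonal projections, and $y=\sum_{i\le q}Q_iy$. The inequality $2\langle u,v\rangle\le\theta\|u\|^2+\theta^{-1}\|v\|^2$ gives

$$
2\langle Z,y\rangle-\|y\|^2\le\sum_{i\le q}\theta_i\|Q_iZ\|^2+\sum_{i\le q}b_i\|Q_iy\|^2. \tag{5}
$$

Since $\mathcal A$ is a contraction, for each $0\le j<q$ we have

$$
\sum_{i>j}\|Q_iy\|^2=\|y-\Pi_jy\|^2\le\Big\|\mathcal A\sum_{i>j}x_iB_i\Big\|^2\le\sum_{i>j}x_i^2 .
$$

Multiply by $b_{j+1}-b_j\ge0$, where $b_0=0$, and sum over $j$. This yields $\sum_i b_i\|Q_iy\|^2\le\sum_i b_ix_i^2$. Also $\|Q_iZ\|^2=w_i-w_{i-1}$, where $w_0=0$. By (4) and (5), the objective in (2) at $X$ is therefore at most

$$
\sum_i\{\theta_i(w_i-w_{i-1})-\psi(\theta_i)\}\le\Phi_{P,r}(w).
$$

*Proof of Part (b).* Write $\sigma_i=\sigma_i(Y)$. Given an admissible $\theta$, let $X$ have the singular vectors of $Y$ and singular values $x_i=\theta_i\sigma_i$. Then $\operatorname{rank}X\le r$, and the definition of $\psi$ gives

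$$
2\sigma_ix_i-x_i^2-\varphi(x_i^2)\ge\theta_i\sigma_i^2-\psi(\theta_i).
$$

Sum over $i$ and use $\sum_i\theta_i\sigma_i^2=\sum_i(\theta_i-\theta_{i+1})s_i(Y)$. ∎

## 3 Comparison with the Fully Observed Problem

Throughout this section $\mathbb F=\mathbb C$ and $Z$ is standard Gaussian. By Proposition 1, we need to compare the set of all profiles with the single vector $s(G)$. We will express probabilities for $s(G)$ as limiting relative dimensions of spaces of polynomials. An invertible change of design preserves these dimensions.

### 3.1 Spaces of Polynomials

Let $H_k$ be the space of homogeneous holomorphic polynomials of degree $k$ on $\mathbb C^{m\times n}$, and let $d_k=\dim H_k$. Let $U$ be uniform on the unit sphere of $\mathbb C^{m\times n}$.

We use the classical Cauchy decomposition (De Concini, Eisenbud and Procesi, 1980; Goodman and Wallach, 2009). It states that $H_k=\bigoplus_\kappa H_\kappa$, where $\kappa=(\kappa_1\ge\dots\ge\kappa_n\ge0)$ ranges over the partitions of $k$ with at most $n$ parts. Put $\kappa_{n+1}=0$, and let $\det_i$ be the leading principal minor of order $i$. Then $H_\kappa$ is spanned by the polynomials

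$$
X\mapsto\prod_{i=1}^n{\det}_i(C_1XC_2)^{\kappa_i-\kappa_{i+1}},\qquad C_1\in GL_m,\ C_2\in GL_n .
$$

By Weyl's dimension formula, there is a constant $c_{m,n}>0$ such that

$$
\dim H_\kappa=c_{m,n}\prod_{i<j\le n}(\kappa_i-\kappa_j+j-i)^2\prod_{i\le n<j\le m}(\kappa_i+j-i). \tag{6}
$$

Write $\bar\kappa$ for the vector of partial sums $\bar\kappa_j=\kappa_1+\dots+\kappa_j$. The two lemmas below are standard, and we include their short proofs.

**Lemma 1.**

(a) If $F\in H_\kappa$ and $\operatorname{rank}X\le j$, then $t\mapsto F(X_0+tX)$ has degree at most $\bar\kappa_j$ for every $X_0$.

(b) Draw $\kappa$ with probability $\dim H_\kappa/d_k$. As $k\to\infty$, the vector $\bar\kappa/k$ converges in distribution to $s(U)$.

*Proof.* A minor of order $i$ has degree at most $\min(i,j)$ along a direction of rank at most $j$. Since $\sum_i\min(i,j)(\kappa_i-\kappa_{i+1})=\bar\kappa_j$, Part (a) follows.

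By (6) and convergence of Riemann sums, $\kappa/k$ converges to the law on $\{x_1\ge\dots\ge x_n\ge0,\ \sum_i x_i=1\}$ with density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_ix_i^{m-n}$. The squared singular values of $G$ have density proportional to the same expression times $e^{-\sum x_i}$ (James, 1964). Dividing them by their sum proves Part (b). ∎

Equip $H_k$ with the norm $(\mathbb E|F(U)|^2)^{1/2}$. For a subspace $T\subset H_k$ with orthonormal basis $(F_a)$, define

$$
\rho_T(z)=d_k^{-1}\sum_a|F_a(z)|^2,\qquad\|z\|=1 .
$$

This function does not depend on the basis.

**Lemma 2.** We have $\mathbb E\rho_T(U)=\dim T/d_k$, and $\rho_T\le\rho_{T'}\le1$ whenever $T\subset T'$. If $T$ is spanned by the monomials $z^\nu$, $\nu\in J$, in some system of orthonormal coordinates, then

$$
\rho_T(z)=\mathbb P\{\operatorname{Multinomial}(k;|z_1|^2,\dots,|z_{mn}|^2)\in J\}. \tag{7}
$$

*Proof.* The mean follows from the definition, and monotonicity follows by extending a basis. The monomials are orthogonal, with $\mathbb E|U^\nu|^2=\nu!/(k!\,d_k)$, which gives (7). In particular $\rho_{H_k}=1$. ∎

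The function $\rho_T$ is a *partial density function*. It is known that imposing high order vanishing along a subvariety creates a "forbidden region" on which this density is small (Shiffman and Zelditch, 2004; Berman, 2007; Ross and Singer, 2017). We borrow that idea. The passage from partitions to spectra in Lemma 1(b) is familiar from spectrum estimation (Keyl and Werner, 2001).

### 3.2 The Main Inequality

A set $D\subset\mathbb R^n$ is a *lower set* if $x\in D$ and $y\le x$ coordinatewise imply $y\in D$.

**Proposition 2.** For every design $\mathcal A$ and every closed lower set $D$,

$$
\mathbb P\{w(\mathcal A,Z,B)\in D\text{ for all chains }B\}\ \ge\ \mathbb P\{s(G)\in D\}.
$$

*Proof.* Let $E_{\mathcal A}(D)$ be the set of vectors $z$ all of whose profiles lie in $D$. It is closed, because each profile is continuous in $z$.

*Step 1: reduction to an invertible design and to the sphere.* By (3), profiles depend only on $\mathcal A^*\mathcal A$ and $\mathcal A^*Z$. The vector $\mathcal A^*Z$ has the law of $(\mathcal A^*\mathcal A)^{1/2}G$. We may thus assume that $\mathcal A$ is a positive semidefinite operator on $\mathbb C^{m\times n}$ and that $Z=G$.

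Put $\mathcal A_l=\mathcal A+l^{-1}\mathcal I$. By (3), profiles are lower semicontinuous in the design, and their coordinates lie in $[0,\|z\|^2]$. Suppose $z\in E_{\mathcal A_l}(D)$ for infinitely many $l$. For each chain, a subsequence of the corresponding profiles converges to a point of $D$ that dominates $w(\mathcal A,z,B)$. Hence $z\in E_{\mathcal A}(D)$. By Fatou's lemma,

$$
\mathbb P\{G\in E_{\mathcal A}(D)\}\ge\limsup_l\mathbb P\{G\in E_{\mathcal A_l}(D)\}.
$$

So we may assume that $\mathcal A$ is invertible. Conditioning on $\|G\|$ and rescaling $D$, we may also replace $G$ by $U$ on both sides.

*Step 2: a large space of polynomials.* For $\varepsilon>0$, let $D_\varepsilon=D+\varepsilon(1,\dots,1)$. This is a lower set whose interior contains $D$. Define

$$
T_k=\Big\{F\circ\mathcal A^{-1}:\ F\in\bigoplus_{\kappa:\ \bar\kappa/k\in D_\varepsilon}H_\kappa\Big\}\subset H_k .
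$$

Composition with $\mathcal A^{-1}$ preserves dimension. Lemma 1(b) and the portmanteau theorem give

$$
\liminf_{k\to\infty}\ \dim T_k/d_k\ \ge\ \mathbb P\{s(U)\in D\}. \tag{8}
$$

*Step 3: its density is small outside $E_{\mathcal A}(D_{2\varepsilon})$.* Let $\|z\|=1$, and suppose that some chain has profile $w=w(\mathcal A,z,B)\notin D_{2\varepsilon}$. Choose orthonormal coordinates in which each $\mathcal AL_j$ is spanned by the first $e_j=\dim L_j$ coordinate vectors. Then $w_j=\sum_{i\le e_j}|z_i|^2$. For a multi-index $\nu$, put $a_j(\nu)=\sum_{i\le e_j}\nu_i$.

Every matrix in $L_j$ has rank at most $j$. By Lemma 1(a), if $F\in H_\kappa$ then $F\circ\mathcal A^{-1}$ has degree at most $\bar\kappa_j$ on every line parallel to $\mathcal AL_j$. Its total degree in the first $e_j$ coordinates is therefore at most $\bar\kappa_j$. This holds for each $j$, so every monomial of $F\circ\mathcal A^{-1}$ satisfies $a(\nu)\le\bar\kappa$. Since $D_\varepsilon$ is a lower set, $T_k$ lies in the span of the monomials with $a(\nu)/k\in D_\varepsilon$. By Lemma 2,

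$$
\rho_{T_k}(z)\le\mathbb P\{a(\nu)/k\in D_\varepsilon\},
$$

where $\nu$ has the multinomial law in (7).

Each $a_j(\nu)$ is $\operatorname{Binomial}(k,w_j)$. If $a(\nu)/k\in D_\varepsilon$, then $a_j(\nu)/k<w_j-\varepsilon$ for some $j$, since otherwise $w\in D_{2\varepsilon}$. Chebyshev's inequality now gives

$$
\rho_{T_k}(z)\le\frac{n}{4k\varepsilon^2}. \tag{9}
$$

The coordinates depended on $z$ and on the chain, but the function $\rho_{T_k}$ does not. Thus (9) holds at every unit vector outside $E_{\mathcal A}(D_{2\varepsilon})$, and no union bound over chains is needed.

*Step 4: integration.* By Lemma 2 and (9),

$$
\dim T_k/d_k=\mathbb E\rho_{T_k}(U)\le\mathbb P\{U\in E_{\mathcal A}(D_{2\varepsilon})\}+\frac{n}{4k\varepsilon^2}.
$$

Let $k\to\infty$ and apply (8). Then let $\varepsilon\downarrow0$. Since $D$ is closed, the sets $E_{\mathcal A}(D_{2\varepsilon})$ decrease to $E_{\mathcal A}(D)$. ∎

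**Proposition 3 (main result).** Let $\mathcal A$ be a contraction, for example $\mathcal A=\mathcal P_\Omega$. For every family of penalties $P_j$, ranks $r_j$ and thresholds $t_j$,

$$
\mathbb P\{V_{P_j,r_j}(\mathcal A,Z)\le t_j\text{ for all }j\}\ \ge\ \mathbb P\{V_{P_j,r_j}(\mathcal I,G)\le t_j\text{ for all }j\}. \tag{10}
$$

In particular, $V_{P,r}(\mathcal A,Z)$ is stochastically dominated by $V_{P,r}(\mathcal I,G)$. If all $P_j=0$, then (10) holds for every design.

*Proof.* The set $D=\bigcap_j\{w:\Phi_{P_j,r_j}(w)\le t_j\}$ is a closed lower set. By Proposition 1(a), the event on the left of (10) contains the event that all profiles lie in $D$. By Proposition 1(b), the event on the right is contained in $\{s(G)\in D\}$. Now apply Proposition 2. The last claim holds because $V_{0,r}$ is unchanged when $\mathcal A$ is rescaled. ∎

**Remark 1.** The MC+ penalty equals $\lambda\sigma-\sigma^2/(2\gamma)$ for $\sigma\le\gamma\lambda$, and $\gamma\lambda^2/2$ afterwards. For $\gamma\ge1$, its fully observed fit vanishes exactly when $\sigma_1(G)\le\lambda$. Hence on pure noise, for every $\Omega$,

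$$
\mathbb P\{0\text{ is a global minimizer of (1) for all }\gamma\ge1\}\ \ge\ \mathbb P\{\sigma_1(G)\le\lambda\}.
$$

### 3.3 Effective Degrees of Freedom

The supremum in (2) need not be attained, but the fitted values are well defined almost surely. Along any maximizing sequence, $\mathcal AX_l$ is bounded, and twice any of its limit points is a subgradient of the convex function $Z\mapsto V_{P,r}(\mathcal A,Z)$. So for almost every $Z$, the sequence $\mathcal AX_l$ converges to $\hat\mu=\frac12\nabla_ZV_{P,r}$, and $\|\hat\mu\|\le2\|Z\|$. Over either field, the covariance definition of the null degrees of freedom reads

$$
df_{P,r}(\mathcal A)=\mathbb E\langle Z,\hat\mu\rangle .
$$

**Proposition 4.**

(a) For rank constrained least squares,

$$
\max_{\mathcal A}\ df_{0,r}(\mathcal A)=\max_\Omega\ df_{0,r}(\mathcal P_\Omega)=\mathbb E\sum_{i\le r}\sigma_i^2(G).
$$

(b) Let $P_\lambda(\sigma)=\lambda^2P_1(\sigma/\lambda)$, as for MC+ or SCAD with $\gamma$ fixed. For every contraction $\mathcal A$ and every $\lambda>0$,

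$$
\int_\lambda^\infty df_{P_t,r}(\mathcal A)\,\frac{2\lambda^2}{t^3}\,dt\ \le\ \int_\lambda^\infty df_{P_t,r}(\mathcal I)\,\frac{2\lambda^2}{t^3}\,dt .
$$

*Proof.* The function $V_{0,r}$ is homogeneous of degree two in $Z$, so Euler's identity gives $\langle Z,\hat\mu\rangle=V_{0,r}$. Also $V_{0,r}(\mathcal I,G)=s_r(G)$. Part (a) now follows from Proposition 3.

For Part (b), write $V_\lambda(Z)=V_{P_\lambda,r}(\mathcal A,Z)$, with fitted values $\hat\mu_\lambda$. Then $V_\lambda(Z)=\lambda^2V_1(Z/\lambda)$, and hence $\nabla V_1(Z/t)=2\hat\mu_t/t$. Integrating along the segment from $0$ to $Z/\lambda$ gives, for almost every $Z$,

$$
V_\lambda(Z)=\int_\lambda^\infty\langle Z,\hat\mu_t\rangle\,\frac{2\lambda^2}{t^3}\,dt .
$$

Take expectations and apply Proposition 3. ∎

### 3.4 Nonzero Signals

Because singular designs are allowed, an arbitrary signal costs only one further degree of freedom.

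**Proposition 5.** Let $Y=\mathcal AM+Z$, for any design $\mathcal A$ and any $M$ of rank at most $r$. The log likelihood ratio

$$
\Lambda(M)=\|Y-\mathcal AM\|^2-\inf_{\operatorname{rank}X\le r}\|Y-\mathcal AX\|^2
$$

is stochastically dominated by $s_r(G)+\mathcal E$, where $\mathcal E$ is an independent exponential variable of mean one.

*Proof.* Let $Q$ be the orthogonal projection onto a complex line containing $\mathcal AM$. We have

$$
\Lambda(M)=\sup_{\operatorname{rank}X\le r}\{2\langle Z,\mathcal A(X-M)\rangle-\|\mathcal A(X-M)\|^2\}.
$$

Splitting along $Q$ and $I-Q$ gives $\Lambda(M)\le\|QZ\|^2+V_{0,r}((I-Q)\mathcal A,Z)$. The first term is exponential with mean one. The second depends only on $(I-Q)Z$, so it is independent of the first, and Proposition 3 applies to it. ∎

Let $q$ be the $1-\delta$ quantile of $s_r(G)+\mathcal E$. Then $\{X:\operatorname{rank}X\le r,\ \Lambda(X)\le q\}$ covers $M$ with probability at least $1-\delta$. No incoherence, identifiability or signal strength is assumed. The case $M=0$, $\mathcal A=\mathcal I$ shows that a universal cutoff cannot be smaller than the same quantile of $s_r(G)$.

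### 3.5 Tightness Away from Full Observation

Equality holds in (10) when all entries are observed. Very different designs also approach it.

**Proposition 6.**

(a) Let each entry belong to $\Omega$ with a fixed probability $p>0$, independently of the other entries and of the noise. If $m,n\to\infty$ with $n/m\to\alpha\in(0,1]$, then $V_{0,1}(\mathcal P_\Omega,G)/\sigma_1^2(G)\to1$ in probability.

(b) Fix $m,n$ and let $(\mathcal A_\varepsilon X)_{ij}=\varepsilon^{-ij}X_{ij}$. As $\varepsilon\downarrow0$, the fit $V_{0,1}(\mathcal A_\varepsilon,G)$ converges in distribution to $\sigma_1^2(G)$.

*Proof.* See Section 6.2. ∎

## 4 Real Matrices

In this section $\mathcal A$ is a real design, $Z$ is real standard Gaussian, and superscripts indicate the field.

### 4.1 Upper Bounds

**Proposition 7.**

(a) For a real contraction $\mathcal A$, inequality (10) holds with $V^{\mathbb R}_{P_j,r_j}(\mathcal A,Z)$ on the left and $V^{\mathbb C}_{P_j,r_j}(\mathcal I,\sqrt2\,G)$ on the right.

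(b) For every real design, $df^{\mathbb R}_{0,r}(\mathcal A)\le2\,\mathbb Es_r(G)-rm$.

*Proof.* Extend $\mathcal A$ complex linearly, which preserves its operator norm. Let $Z'$ be an independent copy of $Z$. Restricting (2) to real $X$ shows that

$$
V^{\mathbb R}_{P,r}(\mathcal A,Z)\le V^{\mathbb C}_{P,r}(\mathcal A,Z+iZ').
$$

The vector $Z+iZ'$ is $\sqrt2$ times a standard complex Gaussian. Proposition 3 holds at every noise level, since the class of penalties is closed under rescaling. This proves Part (a).

For Part (b), we may assume that $\mathcal A$ is invertible, by the reduction in Step 1 of Proposition 2, lower semicontinuity of $V$ in the design, and Fatou's lemma. The image of the matrices of rank at most $r$ is then closed, so a real maximizer $X$ exists for each $Z$.

Fix $Z$, and choose an $r$-dimensional subspace of $\mathbb R^n$ containing the rows of $X$. Let $L$ be the $rm$-dimensional space of real matrices whose rows lie in that subspace. For $X'\in L$, the matrix $X+iX'$ has rank at most $r$, and the objective splits into real and imaginary parts. Therefore

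$$
V^{\mathbb C}_{0,r}(\mathcal A,Z+iZ')\ge V^{\mathbb R}_{0,r}(\mathcal A,Z)+\|\operatorname{Proj}_{\mathcal AL}Z'\|^2 .
$$

The last term has mean $rm$ over $Z'$. Average over $Z$ and use Proposition 4(a). ∎

Let $r$ be fixed and $n/m\to\alpha\in(0,1]$. Over both fields, the fully observed *df* is asymptotic to $r(\sqrt m+\sqrt n)^2$ (Section 6.1). Hence

$$
\limsup_{m,n\to\infty}\ \sup_{\mathcal A}\ \frac{df^{\mathbb R}_{0,r}(\mathcal A)}{df^{\mathbb R}_{0,r}(\mathcal I)}\ \le\ 2-\frac1{(1+\sqrt\alpha)^2}\ \le\ \frac74 . \tag{11}
$$

### 4.2 Deleting Entries Can Increase the Fit

The right side of (11) cannot be replaced by one, even for observation patterns.

**Proposition 8.** For every $\alpha\in(0,1]$ there is $\eta>0$ with the following property. If $m,n\to\infty$ with $n/m\to\alpha$, there are deterministic patterns $\Omega$ such that

$$
\mathbb P\big\{V^{\mathbb R}_{0,1}(\mathcal P_\Omega,Z)\ge(1+\eta)(\sqrt m+\sqrt n)^2\big\}\to1 .
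$$

In particular, $\liminf df^{\mathbb R}_{0,1}(\mathcal P_\Omega)/df^{\mathbb R}_{0,1}(\mathcal I)\ge1+\eta$.

*Proof.* See Section 6.3. ∎

In these patterns, a small fraction of the rows keep only a bounded number of entries, and the other rows are complete.

**Remark 2.** The failure extends to continuous MC+ thresholding rules. Take $1<\gamma<1+\eta$ and $\lambda^2=b(\sqrt m+\sqrt n)^2$ with $1<b<(1+\eta)/\gamma$. With probability tending to one, the fully observed estimator is zero. Under the patterns above, however, $V_{P,n}\ge V_{0,1}-\gamma\lambda^2>0$ with probability tending to one. Deleting entries has made a spurious factor preferable to zero.

### 4.3 The Nuclear Norm

At the convex end of the family, no such loss occurs in expectation.

**Proposition 9.** If $P(\sigma)=\lambda\sigma$ with $\lambda>0$, then $\mathbb EV^{\mathbb R}_{P,n}(\mathcal P_\Omega,Z)$ is nondecreasing in $\Omega$.

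*Proof.* Fix an entry $e\notin\Omega$. Let $\mathcal A_t$ keep the entries in $\Omega$, multiply entry $e$ by $t\in[0,1]$, and set the others to zero. Maximizers in (2) exist and satisfy $\|X\|_*\le\|Z\|^2/(2\lambda)$. So $V$ is Lipschitz in $t$ with an integrable constant. For $t>0$, Danskin's theorem gives

$$
\frac{dV}{dt}=\frac2t\,(Z_e-\hat\mu_e)\hat\mu_e .
$$

The map $Z\mapsto\hat\mu$ is the proximal map of the even convex function $y\mapsto\min\{\lambda\|X\|_*:\mathcal A_tX=y\}$. It is therefore odd and Lipschitz, and almost everywhere its Jacobian $J$ is symmetric with $0\preceq J\preceq I$. Stein's identity and the Gaussian Poincaré inequality give

$$
\mathbb EZ_e\hat\mu_e=\mathbb EJ_{ee}\ge\mathbb E(J^2)_{ee}\ge\operatorname{Var}(\hat\mu_e)=\mathbb E\hat\mu_e^2 .
$$

Integrating over $t$ completes the proof. ∎

## 5 Conclusions and Discussions

For complex data, the fully observed null model is the exact worst case for every concave spectral penalty, so its quantiles are valid under any pattern of missing entries. For real data it can underestimate the fit by a constant factor, and Proposition 7 supplies a valid replacement. We have not resolved the following questions.

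- *Monotonicity.* Is the complex fit stochastically increasing in $\Omega$? Our argument compares each pattern only with the complete one.
- *Pointwise degrees of freedom.* Proposition 4(b) compares averages along the regularization path. For observation patterns, does the comparison hold at each $(\lambda,\gamma)$?
- *The real constant.* For rank one, the worst asymptotic ratio in (11) is larger than one and at most $2-(1+\sqrt\alpha)^{-2}$. We do not know its value, nor which finite $\gamma$, if any, share the property of the nuclear norm in Proposition 9.

## 6 Appendix

### 6.1 Additional Technical Material

We use the following facts. Let $\Xi$ be an $m'\times n$ matrix with independent entries from a fixed centered real or complex law, with variance one and all moments finite. Suppose $m'/n\to\beta>0$, and put $W=\Xi^*\Xi/n$.

**(F1)** Almost surely, $\lambda_{\max}(W)\to e(\beta):=(1+\sqrt\beta)^2$, and the spectral distribution of $W$ converges to the Marchenko–Pastur law (Bai and Silverstein, 2010). Hence any fixed number of top eigenvalues converge to $e(\beta)$. For Gaussian entries they also converge in mean, by concentration. For $\tau>e(\beta)$,

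$$
n^{-1}\operatorname{tr}(\tau I-W)^{-1}\to g_\beta(\tau),
$$

where $g_\beta(\tau)$ is the smaller root of $\tau g^2-(\tau+1-\beta)g+1=0$. In particular, $g_\beta(\tau)\to1/(1+\sqrt\beta)$ as $\tau\downarrow e(\beta)$.

**(F2)** For each $\delta>0$, with probability tending to one, all entries of the top left and right unit singular vectors of $\Xi$ have modulus at most $n^{-1/2+\delta}$ (Bloemendal et al., 2014).

The next lemma is an eigenvalue expansion of the kind introduced by Lawley (1956). Its positive term of order $1/d$ is the source of the real counterexample.

**Lemma 3.** Let $z,\xi$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $c>1$. Then, as $d\to\infty$,

$$
a_d(c):=\mathbb E\big[\lambda_{\max}(zz^\top+c\,\xi\xi^\top)-c\|\xi\|^2\big]\ \ge\ \frac c{c-1}+\frac{c^2}{(c-1)^3\,d}+o(1/d).
$$

*Proof.* Put $x=c\|\xi\|^2/d$, $y=\|z\|^2/d$ and $\zeta=\langle z,\xi\rangle/\|\xi\|$. Then $x$ is independent of $(y,\zeta)$, the variable $\zeta$ is standard normal, and $\|z\|^2-\zeta^2$ is an independent $\chi^2_{d-1}$.

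Let $\Delta\ge0$ be the variable inside the expectation. The characteristic equation of the $2\times2$ Gram matrix of $\sqrt c\,\xi$ and $z$ reads $\Delta\{\Delta+d(x-y)\}=d\,x\zeta^2$. When $x>y$, this gives $\Delta\le x\zeta^2/(x-y)$. Substituting this bound back into the equation gives

$$
\Delta\ge\frac{x\zeta^2}{x-y}-\frac{x^2\zeta^4}{d\,(x-y)^3}. \tag{12}
$$

We use (12) on the event $|x-c|,|y-1|\le(c-1)/3$, whose complement has exponentially small probability. Elsewhere we use $\Delta\ge0$.

Weighting by $\zeta^2$ changes the law of $\|z\|^2$ to $\chi^2_{d+2}$. Under the weighted law, $x$ and $y$ are independent, and

$$
\mathbb Ex=c,\quad\operatorname{Var}x=\frac{2c^2}d,\quad\mathbb Ey=1+\frac2d,\quad\operatorname{Var}y=\frac2d+O(d^{-2}).
$$

Expand $F(x,y)=x/(x-y)$ to second order at $(c,1)$. The first term of (12) contributes

$$
F+\frac{2F_y+c^2F_{xx}+F_{yy}}d+o(1/d)=\frac c{c-1}+\frac{4c^2}{(c-1)^3d}+o(1/d),
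$$

because $F_y=c/(c-1)^2$, $F_{xx}=2/(c-1)^3$ and $F_{yy}=2c/(c-1)^3$. The second term contributes $-3c^2/\{(c-1)^3d\}+o(1/d)$. Adding the two proves the lemma. ∎

### 6.2 Proof of Proposition 6

*Proof of Part (a).* Let $\omega$ be the indicator matrix of $\Omega$, and let $u,v$ be the top singular vectors of $\mathcal P_\Omega G$. By (F1),

$$
\sigma_1^2(\mathcal P_\Omega G)=(p+o_{\mathbb P}(1))(\sqrt m+\sqrt n)^2,\qquad\|\omega-p\mathbf 1\mathbf 1^\top\|_{\rm op}=O_{\mathbb P}(\sqrt n).
$$

By (F2),

$$
\|\mathcal P_\Omega(uv^*)\|^2=\sum_{i,j}\omega_{ij}|u_i|^2|v_j|^2\le p+\|\omega-p\mathbf 1\mathbf 1^\top\|_{\rm op}\|u\|_\infty\|v\|_\infty=p+o_{\mathbb P}(1).
$$

Optimizing (2) over multiples of $uv^*$ gives $V_{0,1}\ge(1-o_{\mathbb P}(1))(\sqrt m+\sqrt n)^2$. The matching upper bound follows from (F1) and Proposition 3, applied conditionally on $\Omega$.

*Proof of Part (b).* Let $\pi$ be a lattice path from $(1,1)$ to $(m,n)$ in which each step increases one coordinate by one. Its cells form a spanning tree on the rows and columns. So, almost surely, we can choose $a_i,b_j,u_i,v_j$ with $a_i+b_j=ij$ and $u_iv_j=G_{ij}$ on $\pi$.

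The difference $a_{i+1}-a_i$ is the column in which $\pi$ passes from row $i$ to row $i+1$. Hence, as a function of $i$, the quantity $a_i+b_j-ij$ strictly decreases until $\pi$ reaches column $j$ and strictly increases after $\pi$ leaves it. It is therefore positive off $\pi$.

The matrix $X_{ij}=u_iv_j\varepsilon^{a_i+b_j}$ has rank one, and $\mathcal A_\varepsilon X\to\mathcal P_\pi G$. Thus, almost surely,

$$
\liminf_{\varepsilon\downarrow0}V_{0,1}(\mathcal A_\varepsilon,G)\ge\max_\pi\sum_{(i,j)\in\pi}|G_{ij}|^2 .
$$

The right side is a last passage time with independent exponential weights of mean one. By Johansson (2000, Proposition 1.4), it has the law of $\sigma_1^2(G)$. Proposition 3 supplies the opposite stochastic bound. ∎

### 6.3 Proof of Proposition 8

*Choice of constants.* Put $\beta_0=1/\alpha$ and $c_0=1+\sqrt{\beta_0}$. Then $(\sqrt m+\sqrt n)^2/n\to e(\beta_0)$ and $e'(\beta_0)=c_0/(c_0-1)$. By Lemma 3, we can fix $d\ge2$ with $a_d(c_0)>e'(\beta_0)$. Since $a_d$ is continuous, we can fix $c_2>c_1>c_0$ with

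$$
a_d(c_2)>e'(\beta_0). \tag{13}
$$

By (F1), we can fix $\tau>e(\beta_0)$ with $g_{\beta_0}(\tau)>1/c_1$. Let $K=1/(\tau-e(\beta_0))$. Finally, take $\varepsilon>0$ sufficiently small in terms of these constants. Below, "with high probability" means with probability tending to one.

*The pattern.* Let $q=\lfloor\varepsilon n\rfloor$. Choose disjoint sets $S_1,\dots,S_q$ of $d$ columns each, with union $S$. For $j\le q$, observe row $j$ only on $S_j$, and denote its observed part by $z_j\in\mathbb R^d$. Observe the other $m-q$ rows completely, and let $\Xi$ be the matrix they form.

Put $W=\Xi^\top\Xi/n$ and $\ell=\lambda_{\max}(W)$. Then $\ell\to e(\beta_0-\varepsilon)<e(\beta_0)$. So with high probability $R=(\tau I-W)^{-1}$ satisfies $0\prec R\preceq KI$.

*A block of the resolvent.* Given its eigenvalues, $R$ is orthogonally invariant. For a fixed unit vector $x$, concentration on the sphere bounds the conditional probability of $|x^\top Rx-n^{-1}\operatorname{tr}R|>t$ by $2\exp(-c\,nt^2/K^2)$, where $c$ is an absolute constant. Take a union bound over a $1/4$-net, of size at most $9^{|S|}$, of the unit sphere of $\mathbb R^S$. With high probability,

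$$
\|R_{SS}-(n^{-1}\operatorname{tr}R)I\|_{\rm op}\le CK\sqrt{\varepsilon d},
$$

where $C$ is an absolute constant. Also $n^{-1}\operatorname{tr}R\to g_{\beta_0-\varepsilon}(\tau)$, which is continuous in $\varepsilon$. For small $\varepsilon$, it follows that with high probability

$$
R_{SS}\succeq c_1^{-1}I. \tag{14}
$$

*The right factor.* Let $\xi$ be a top eigenvector of $W$, with an independent random sign and an independent $\chi_n$ length. Then $\xi$ is standard Gaussian in $\mathbb R^n$ and independent of the $z_j$. Let $\xi_j$ be its restriction to $S_j$, and let $\theta_j$ be a top unit eigenvector of $z_jz_j^\top+c_2\xi_j\xi_j^\top$. Almost surely $\langle\theta_j,\xi_j\rangle\ne0$.

Define $h\in\mathbb R^S$ by its blocks $h_j=\langle\theta_j,\xi_j\rangle\theta_j-\xi_j$, and put

$$
y=R_{\cdot S}R_{SS}^{-1}h,\qquad v=\xi+y .
$$

Since $y_S=h$, the restriction of $v$ to $S_j$ is a nonzero multiple of $\theta_j$. Using $W\xi=\ell\xi$ and (14), we obtain

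$$
v^\top(\ell I-W)v=y^\top(\ell I-W)y\le y^\top(\tau I-W)y=h^\top R_{SS}^{-1}h\le c_1\|h\|^2 . \tag{15}
$$

With high probability $\|h\|^2\le\|\xi_S\|^2\le2\varepsilon dn$. Since $\tau I-W\succeq K^{-1}I$, (15) then gives $\|y\|^2\le2Kc_1\varepsilon dn$. For small $\varepsilon$, we conclude that $\|v\|^2\ge(c_1/c_2)n$ with high probability.

*The fit.* Regress the observed part of each row on the corresponding part of $v$. This produces a matrix of rank at most one. With high probability,

$$
V^{\mathbb R}_{0,1}(\mathcal P_\Omega,Z)\ \ge\ n\,\frac{v^\top Wv}{\|v\|^2}+\sum_{j\le q}\langle z_j,\theta_j\rangle^2\ \ge\ n\ell-c_2\|h\|^2+\sum_{j\le q}\langle z_j,\theta_j\rangle^2 .
$$

Since $\|h_j\|^2=\|\xi_j\|^2-\langle\theta_j,\xi_j\rangle^2$, the right side equals

$$
n\ell+\sum_{j\le q}\big\{\lambda_{\max}(z_jz_j^\top+c_2\xi_j\xi_j^\top)-c_2\|\xi_j\|^2\big\}.
$$

The summands are independent and identically distributed. After division by $n$, this expression converges in probability to

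$$
e(\beta_0-\varepsilon)+\varepsilon a_d(c_2)=e(\beta_0)+\varepsilon\{a_d(c_2)-e'(\beta_0)\}+O(\varepsilon^2).
$$

By (13), the limit exceeds $e(\beta_0)$ for small $\varepsilon$. This proves the first claim. The second follows because $df_{0,1}=\mathbb EV_{0,1}$ and $V_{0,1}\ge0$. ∎
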